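# Pricing Experiments under Carryover and Drift: Long-Run Elasticity, Expected Revenue and Tail Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who experiments in order to choose a permanent price needs the long-run price elasticity. Estimating it is difficult because prices act with a lag and baseline demand drifts. With $m$ periods of carryover, every price schedule drawn in advance must lose $m$ times more revenue for the same accuracy. We prove that an adaptive design avoids this cost. Consider $n$ products, each interacting with at most $d$, an arbitrary bounded baseline, and a budget $B$ on per-product regret against the best permanent price. For $B\gtrsim\sqrt T+m\log^2(nT)$, the minimax squared error over $T$ periods is of order

$$\frac dn\Big(\frac1B+\frac mT\Big).$$

Thus spillovers across products multiply the cost of inference, while carryover leaves it unchanged up to the limit set by the horizon. For a fixed catalogue and $B\le T/m$, the same design has the optimal regret tail, with constants independent of $m$. It works because any drift that confounds the experiment can also be turned into revenue, which then pays for larger price shocks.

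## 1. Introduction

Price experiments are often run to choose a price that will then stay in place. The relevant causal effect is the response of demand to a lasting change. This can differ greatly from the response to a one-day discount, for example because customers stockpile (Hendel & Nevo 2006).

Simchi-Levi & Wang (2023) related three objectives of a pricing experiment: estimation error, expected regret and tail risk. Under linear demand with i.i.d. market conditions and no carryover, they showed that regret $B$ buys squared error of order $1/B$. It also buys a probability $\exp(-\widetilde\Theta(B))$ of linear loss, and neither rate can be improved. Their design draws a fresh shock in every period, so under carryover it recovers only the immediate effect.

The usual remedy is a switchback, which holds each shock for at least the memory length $m$. But slow shocks are hard to distinguish from slow movements of baseline demand. A block costs $m$ times as much as one period and still gives one noisy comparison. This suggests that the error must rise from $1/B$ to $m/B$. We show that this conclusion is correct for scheduled experiments and false for adaptive ones.

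### 1.1. Main results and contribution

**Between long-run inference and expected revenue.** We determine the minimax error $(d/n)(1/B+m/T)$ up to constants (Corollary 1). Scheduled designs have error at least of order $\min\{1,dm/(nB)\}$ (Theorem 2). For one product with $m=T^{0.4}$ and $B\asymp\sqrt T$, the comparison is $T^{-1/2}$ against $T^{-1/10}$.

The mechanism is easiest to see for one product. Suppose shocks of size $\delta$ are held for $\ell$ periods, and the baseline moves by $\alpha$ on that time scale. The experiment costs about $\delta^2T$ and has variance about $(\alpha^2+1/\ell)\ell/(\delta^2T)$. A seller who raises the price after high demand and lowers it after low demand earns about $\alpha^2T$ from the same movements. Those earnings pay for $\delta^2\asymp\alpha^2+1/\ell$. The variance becomes $\ell/T$ and the net cost $T/\ell$, whatever $\alpha$ is. We make this argument work for every bounded baseline sequence and an unknown lagged response.

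**Between expected revenue and tail risk.** For $B\le T/m$, our design loses more than $z\gtrsim B$ with probability at most $\exp(-cBz/T)$ (Theorem 4). This is optimal for a fixed catalogue (Theorem 5).

**Between long-run inference and tail risk.** In this regime, the regret budget, the inverse squared error and the exponent of a linear loss all have the same order. The relation found by Simchi-Levi and Wang therefore survives arbitrary drift and polynomially long memory.

### 1.2. Literature Review

**Regret, inference and risk.** The closest work is Simchi-Levi & Wang (2023), which builds on the random shocks of Nambiar et al. (2019). Theorems 1 and 5 adapt its lower bounds, using uninformative prices as in Broder & Rusmevichientong (2012). Fan & Glynn (2021) and Simchi-Levi et al. (2023) study regret tails in bandits. Sahu & Wells (2026) find the regret cost of inference on drifting effects with finitely many arms. These works do not treat carryover.

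**Experiments with interference.** Our model for one product is that of Liang & Recht (2023), who study estimation without a revenue objective. Bojinov et al. (2023), Hu & Wager (2022) and Hu (2026) design switchbacks that are randomized in advance. We borrow from this literature the practice of discarding the start of each block. Wu et al. (2024) study price switchbacks with forward-looking buyers. For one-period experiments with linear network effects, Jiang & Wang (2023) obtain variance $O(d^2/n)$ when edge weights are known.

**Learning with memory.** Agrawal & Tang (2024) bound regret under a parametric reference effect. Cassel & Koren (2020) obtain $\widetilde O(\sqrt T)$ regret in bandit control for more general costs, with polynomial dependence on the memory length. Bombois et al. (2006) design least costly identification experiments under a stationary noise model.

**Profit from variation.** That a responsive firm gains from fluctuations goes back to Oi (1961). That large partial sums can be converted into trading gains underlies pathwise martingale inequalities (Acciaio et al. 2013). To our knowledge, using such gains to remove the cost of carryover from an experiment is new.

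## 2. Formulation

In period $t\le T$ the seller posts prices $p_t\in[0,2]^n$. The status quo is the all-ones vector $\mathbf 1$. Demand is

$$D_t=a_t+\sum_{k=0}^{t-1}H_k(p_{t-k}-\mathbf 1)+\varepsilon_t .\tag{1}$$

The baseline sequence $(a_t)$ and the matrices $(H_k)$ are fixed and unknown. The *long-run elasticity* is the effect of a permanent change in all prices,

$$\tau=\frac1n\sum_{k\ge0}\mathbf 1^\top H_k\mathbf 1 .$$

We write $|\cdot|$ for the Euclidean norm. For a matrix, $\|\cdot\|$ is the largest absolute row or column sum, which dominates the spectral norm. Put $\rho(\ell)=\sum_{k\ge\ell}\|H_k\|$ and fix $\Lambda\ge2$.

**Assumption 1.** We have $|a_t|_\infty\le\Lambda$, $\rho(0)\le\Lambda$ and $\tau\le-1/\Lambda$. The vectors $\varepsilon_t$ are independent over time. Their coordinates are mean-zero, $\Lambda^2$-sub-Gaussian, and possibly dependent.

**Assumption 2.** Every $H_k$ is supported on a known 0–1 matrix $A$ with unit diagonal and at most $d\le n$ ones in each row and column. For a known integer $1\le m\le T$, we have $\rho(m)\le\sqrt{dm/(nT)}$.

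The last condition covers memory of length $m$ as well as infinite, decaying memory. Let $\mathcal E$ be the resulting instance class. A *design* chooses $p_t$ from past observations and its own randomness. It is *scheduled* if its prices depend only on that randomness.

**Causality.** An estimator is judged by $e^2(\hat\tau)=\mathbb E(\hat\tau-\tau)^2$.

**Revenue.** Let $D_t(x)$ be the demand under the permanent price $x\mathbf 1$, with the same baseline and noise. The per-product regret is

$$R=\max_{x\in[1/2,3/2]}R(x),\qquad R(x)=\frac1n\sum_{t=1}^T\big(x\mathbf 1^\top D_t(x)-p_t^\top D_t\big).$$

**Risk.** We bound $\mathbb P(R\ge z)$.

Constants $c,C>0$ depend only on $\Lambda$ and may change between occurrences. Besides Le Cam's two-point method, we use three standard facts (see Wainwright 2019).

* **(F1)** If $w$ is standard Gaussian and $f$ is $K$-Lipschitz, then $\mathbb Ee^{\lambda(f(w)-\mathbb Ef(w))}\le e^{\lambda^2K^2/2}$.
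* **(F2)** Let $\|X\|_{\psi_1}=\inf\{\sigma:\mathbb Ee^{|X|/\sigma}\le2\}$. If $\|X\|_{\psi_1}\le\sigma$, then $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{C\lambda^2\sigma^2}$ for $|\lambda|\le c/\sigma$.
* **(F3)** If $X_j$ is adapted, $b_j$ is predictable and $\mathbb E[e^{X_j}\mid\mathcal F_{j-1}]\le e^{b_j}$, then $\mathbb P(\sum X_j\ge\sum b_j+u)\le e^{-u}$.

## 3. Between Long-Run Inference and Expected Revenue

### 3.1. Two Lower Bounds

Call $A$ *regular* if each row and column has exactly $d$ ones. For regular $A$ and $\theta\in[0,1/2]$, define the instance $\nu_\theta\in\mathcal E$ by

$$a_t=\mathbf 1,\qquad H_0=-\mathrm{Id}+\theta A/d,\qquad H_k=0\ \ (k\ge1),\qquad \varepsilon_t=Ag_t/\sqrt d,$$

where the $g_t$ are independent standard Gaussian vectors. Its elasticity is $-1+\theta$.

**Theorem 1.** *Let $A$ be regular and $B\ge1$. If a design has $\mathbb ER\le B$ under $\nu_0$, then every estimator has $\sup_{\mathcal E}e^2\ge c\,d/(nB)$.*

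*Proof.* Put $\Delta_t=p_t-\mathbf 1$ and $U=\frac1n\sum_t|\Delta_t|^2$. Under $\nu_0$ we have $\mathbb EU=\mathbb ER(1)\le B$. Under $\nu_\theta$,

$$D_t=\mathbf 1-\Delta_t+A\big(g_t+\theta\Delta_t/\sqrt d\big)/\sqrt d .$$

Revealing the vector in parentheses can only increase the divergence between the laws of the data. The chain rule gives

$$\mathrm{KL}(\mathbb P_0,\mathbb P_\theta)\le\theta^2nB/(2d).\tag{2}$$

Take $\theta^2=d/(4nB)$ and apply Le Cam's method. ∎

The next bound uses a bounded drift that imitates the carryover from fictitious price changes.

**Theorem 2.** *Let $A$ be block diagonal, with $n/d$ all-ones blocks of size $d$.*

*(i) Every design and estimator have $\sup_{\mathcal E}e^2\ge c\,dm/(nT)$.*

*(ii) If the design is scheduled and $\mathbb ER\le B$ under $\nu_0$, then $\sup_{\mathcal E}e^2\ge c\min\{1,dm/(nB)\}$.*

*Proof.* In case (i), set $b_{t,i}=1$ and $S=T$. In case (ii), set $b_{t,i}=|\Delta_{t,i}|$ and $S=B$. In both cases $b$ depends only on the seller's randomness, $|\Delta_{t,i}|\le b_{t,i}$, and $\mathbb E\sum b_{t,i}^2\le nS$.

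Let $h=\lceil m/2\rceil$ and $(Mz)_t=\frac1h\sum_{k=0}^{h-1}z_{t-k}$, extending sequences by zero. The kernel $(\kappa_k)$ of $M^2$ is nonnegative, sums to one and vanishes for $k\ge m$. Take $\varepsilon_t=0$ and

$$H_k=-\mathrm{Id}\,1\{k=0\}+\theta\kappa_kA/d,$$

so that $\tau=-1+\theta$.

For $z\in\mathbb R^h$, write $|Mz|^2=z^\top Pz$. Then $P\succeq0$ and $\operatorname{tr}P=1$. Define a density by

$$f(z)\propto e^{-|z|^2/2}\zeta(z)_+^4,\qquad\zeta(z)=1-z^\top Pz/4 .$$

For each group of $d$ products, independently, form a sequence $g$ by concatenating independent windows of length $h$ drawn from $f$. Give every product in the group the baseline $1+\frac{\sqrt h}6(M^2g)_t$. A window $z$ satisfies $\sqrt h\,|M^2z|_\infty\le|Mz|\le2$, and at most three windows affect any period. So the baseline lies in $[0,2]$, and every realization belongs to $\mathcal E$.

Let $s_t$ be $6/\sqrt h$ times the group average of $\Delta_t$, with $s_t=0$ for $t>T$. Demand in the group is

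$$D_{t,i}=1-\Delta_{t,i}+\tfrac{\sqrt h}6(M^2o)_t,\qquad o=g+\theta s .$$

Reveal $o$ for all groups. Given the seller's randomness, $s_t$ is a function of earlier values of $o$, and this function does not depend on $\theta$. The triangular shift $o\mapsto o-\theta s(o)$ preserves Lebesgue measure. The likelihood is therefore

$$\mathcal L_\theta(o)=\prod_\omega f\big(o_\omega-\theta s_\omega(o)\big),$$

where $\omega$ ranges over the windows of all groups that meet $[1,T]$.

On $\{f>0\}$,

$$-\nabla^2\log f=\mathrm{Id}+2P/\zeta+Pzz^\top P/\zeta^2\preceq7\zeta^{-2}\,\mathrm{Id}.$$

By Jensen's inequality, the Gaussian mean of $\zeta_+^4$ is at least $(3/4)^4$. Hence $\mathbb E_f\zeta^{-2}\le4$.

The density $f$ is $C^2$ with compact support, its first two derivatives vanish on $\{f=0\}$, and $s$ is bounded. So the Fisher information equals $\mathbb E_\theta[-\partial_\theta^2\log\mathcal L_\theta]$. Since $b$ is independent of $g$, this is at most

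$$7\sum_\omega\mathbb E_\theta\big[|s_\omega|^2\zeta(g_\omega)^{-2}\big]\le\frac C{hd}\,\mathbb E\sum_{t,i}b_{t,i}^2\le\frac{CnS}{dm}.$$

As $\sqrt{\mathcal L_\theta}$ is $C^1$ in $\theta$, the squared Hellinger distance between the experiments at $0$ and $\theta$ is at most $C\theta^2nS/(dm)$. Take $\theta^2=c\min\{1,dm/(nS)\}$ and apply Le Cam's method to these two mixtures. ∎

### 3.2. An Optimal Design

Assume that $T$ exceeds a constant depending on $\Lambda$, and that

$$B_{\min}:=\max\{\sqrt T,\ m\log^2(nT)\}\le B\le T.\tag{3}$$

The *self-financed design* (`SFD`) posts $p_t=x_t\mathbf 1+q_t$. The base price $x_t$ lies in $[1/2,3/2]$ and the overlay $q_t$ lies in $[-1/2,1/2]^n$.

**Stages.** Let $T_i=\lfloor4^{-i}T\rfloor$, and let $i^*$ be the largest $i$ with $4^{-i}T\ge B$. The first $T_{i^*+1}<B$ periods are a warm-up. For $i=i^*,\dots,0$, stage $i$ covers the periods $(T_{i+1},T_i]$. It contains $J_i$ blocks of $2\ell_i$ periods, where

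$$\ell_i=\max\{m,\lceil2^{-i}T/B\rceil\},\qquad J_i=\lfloor(T_i-T_{i+1})/(2\ell_i)\rfloor .$$

The overlay is zero in the warm-up and in the leftover periods of each stage. Write $L=\ell_0$. From (3),

$$J_i\asymp\min\{4^{-i}T/m,\ 2^{-i}B\}\ge c\log^2T,\qquad\sum_i(J_i+\ell_i)\le CB.\tag{4}$$

**Base price.** Call the warm-up, each block and each leftover interval a *segment*. Start at $x=1$. When a segment $I$ ends at time $t_I$, update

$$x\leftarrow\operatorname{Proj}_{[1/2,3/2]}\Big(x+\frac\Lambda{t_I}\sum_{t\in I}f_t\Big),\qquad f_t=\frac{\mathbf 1^\top D_t}n+\hat\tau_tx_t.\tag{5}$$

Here $\hat\tau_t$ is the estimate from the last completed stage, initially $-1$.

**Overlay.** Let $\operatorname{clip}$ be the projection onto $[-1/2,1/2]^n$. Let $\Phi$ be the convex function with $\Phi(0)=0$ and $\nabla\Phi=\operatorname{clip}$. A constant $\eta\le1/32$, depending only on $\Lambda$, is fixed in Section 4.1.1.

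> **Algorithm 1: one stage of `SFD`, with parameters $\ell,J$.**
>
> Set $\mu_1=0$, $\delta_1^2=\eta/\ell$ and $W=\sqrt J$. For each block $j=1,\dots,J$, a fair coin chooses between testing and trading.
>
> **Test.** Draw $w\sim N(0,\mathrm{Id})$ and put $g=A^\top w/\sqrt d$. Let $\varphi_i=e^{d_i/(2d)}\sin g_i$, where $d_i$ is the sum of column $i$ of $A$. Use $q_t=\delta_j\varphi$ throughout the block. Let $Y_j$ be the average of $D_t-\mu_j$ over the last $\ell$ periods. Set
> $$Z_j=\frac{\sqrt d\,w^\top Y_j}{n\delta_j},\qquad G_j=0,\qquad\mu_{j+1}=\mu_j .$$
>
> **Trade.** Use $q_t=0$ for the first $\ell$ periods. Number the remaining periods $1,\dots,\ell$. Starting from $y_1=0$, use
> $$q_t=\operatorname{clip}(y_t),\qquad y_{t+1}=y_t+(D_t-\mu_j-y_t)/\ell .$$
> With $\bar q_j$ the average of these $q_t$, set
> $$G_j=\ell\,\Phi(y_{\ell+1})+\sum_tq_t^\top y_t,\qquad\mu_{j+1}=\operatorname{Proj}_{[-2\Lambda,2\Lambda]^n}(\mu_j+\bar q_j).$$
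>
> **Reinvest.** In either case, put $\gamma_j=\min\{1,G_j/(n\ell)\}$ and
> $$\delta_{j+1}^2=\Big(1-\frac1W\Big)\delta_j^2+\frac\eta W\Big(\frac1\ell+\gamma_j\Big).\tag{6}$$

The quantity $G_j\ge0$ records the gain from trading. By (6), $\eta/\ell\le\delta_j^2\le2\eta$, so all prices are feasible.

**Estimator.** Let $\chi(z)=\min\{1,(3\Lambda+1-z)_+\}$. For each integer $1\le u\le c_0J$, put $K=\sqrt{J/u}$ and

$$\hat\tau^{(u)}=\frac{\sum_{\rm test}\chi_jZ_j}{\sum_{\rm test}\chi_j},\qquad\chi_j=\chi\Big(\frac{|Y_j|}{\delta_j\sqrt{nK}}\Big),$$

with $0/0=0$. Form the closed intervals $\hat\tau^{(u)}\pm C_0\sqrt{du/(nJ)}$. The constants $c_0,C_0$ come from the proof of Lemma 4.

We combine these intervals as in Devroye et al. (2016). Find the smallest $u$ such that all intervals with index at least $u$ intersect. The stage estimate is the midpoint of that intersection, projected onto $[-\Lambda,-1/\Lambda]$. The final estimate $\hat\tau$ is that of stage $0$.

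**Theorem 3.** *Under (3), for every instance in $\mathcal E$, `SFD` satisfies*

$$\text{(i)}\quad e^2(\hat\tau)\le C\,\frac dn\Big(\frac1B+\frac mT\Big),\qquad\qquad\text{(ii)}\quad\mathbb ER\le CB .$$

Running `SFD` with budget $B/C$ and applying Theorems 1 and 2 gives the frontier.

**Corollary 1.** *Let $CB_{\min}\le B\le T$, and let $A$ be as in Theorem 2. Taking the infimum over estimators and designs with $\sup_{\mathcal E}\mathbb ER\le B$,*

$$\inf\ \sup_{\mathcal E}e^2\ \asymp\ \frac dn\Big(\frac1B+\frac mT\Big).$$

*The upper bound holds for every $A$. When $B\le T/m$, the lower bound holds for every regular $A$.*

**Remark 1.** For one product, the regret is $O(\sqrt T)$ whenever $m\le\sqrt T/\log^2T$. This rate is optimal even without drift or carryover (Keskin & Zeevi 2014).

**Remark 2.** The classes $\mathcal E$ increase with $m$. For $B\ge2\sqrt T\log(nT)$, running `SFD` with memory $\lceil T/B\rceil$ is therefore optimal for all $m\le T/B$ at once.

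**Remark 3.** Take one product with $\rho(\ell)\le\ell^{-s}$ for $\ell\ge1$. Then $m=\lceil T^{1/(2s+1)}\rceil$ is admissible, and the frontier is $1/B+T^{-2s/(2s+1)}$. Scheduled designs cannot beat $B^{-2s/(2s+1)}$. Both lower bounds involving $s$ follow from the construction in Theorem 2, which belongs to this class when its memory is $\lfloor S^{1/(2s+1)}\rfloor$.

#### 3.2.1. Proof of Theorem 3(i)

Part (ii) is proved in Section 4.1. For an interval $I$, measure the noise by

$$N(I)=\frac1{n|I|}\Big(\sum_{t\in I}|\varepsilon_t|^2+\Big|\sum_{t\in I}\varepsilon_t\Big|^2\Big).$$

Both terms are averages of squared sub-Gaussian variables, so Jensen's inequality gives $\mathbb Ee^{cN(I)}\le2$. Let $N_j$ be the sum of $N(I)$ over the two halves of block $j$.

Fix a stage. Let $\mathcal F_j$ contain the entire noise sequence and the seller's randomness through block $j$. Within block $j$, let $D_t^0$ be the demand that would occur if that block's overlay were zero. It is $\mathcal F_{j-1}$-measurable, and

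$$D_t=D_t^0+(H*q)_t,\qquad\sum_t|(H*q)_t|^2\le\Lambda^2\sum_t|q_t|^2,\tag{7}$$

where the convolution uses only the block's overlay. The coordinates of $D_t-\varepsilon_t$ and $D_t^0-\varepsilon_t$ are bounded by $2\Lambda$.

Let $\xi_j$ be the average of $D_t^0-\mu_j$ over the last $\ell$ periods. This is the disturbance that a test would face. Define

$$r_j=\frac{|\xi_j|^2}{n\delta_j^2},\qquad v=\sum_{k\ge0}H_k^\top\mathbf 1 .$$

The ratio $r_j$ is predictable, $|v|_\infty\le\Lambda$, and $\mathbf 1^\top v=n\tau$.

The first lemma says that a large disturbance forces a large gain. Section 4.1.1 identifies the left side of (9) as the trades' contribution to revenue.

**Lemma 1.** *In every trade block,*

$$\sum_t|q_t|^2\le G_j,\qquad|\xi_j|^2/n\le C(\gamma_j+N_j/\ell).\tag{8}$$

*For every $x\in[1/2,3/2]$,*

$$\sum_{\rm trade}\sum_tq_t^\top(D_t+xv)\ge\frac12\sum_jG_j-Cn\Big(\ell+J+\sum_jN_j\Big).\tag{9}$$

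*Proof.* The first inequality follows from $|\operatorname{clip}(y)|^2\le\operatorname{clip}(y)^\top y$.

Put $e_t=D_t-\mu_j$, and let bars denote averages over the last $\ell$ periods. Summing the recursion for $y_t$ gives $\bar e=y_{\ell+1}+\bar y$. Convexity gives $\Phi(y_t)\le q_t^\top y_t$, and hence

$$G_j\ge\ell\big(\Phi(y_{\ell+1})+\Phi(\bar y)\big)\ge2\ell\,\Phi(\bar e/2)\ge\frac\ell4\sum_i\min\{\bar e_i^2,1\}.$$

Since $|\bar e-\bar\varepsilon|_\infty\le4\Lambda$, it follows that $|\bar e-\bar\varepsilon|^2\le C(G_j/\ell+|\bar\varepsilon|^2)$. By (7), $|\bar e-\xi_j|^2\le\Lambda^2G_j/\ell$. Also $|\xi_j-\bar\varepsilon|_\infty\le4\Lambda$. Together these give $|\xi_j-\bar\varepsilon|^2\le C(n\gamma_j+|\bar\varepsilon|^2)$. As $|\bar\varepsilon|^2\le nN_j/\ell$, this proves (8).

The gradient of $\Phi$ is 1-Lipschitz, so

$$q_t^\top(e_t-y_t)\ge\ell\big(\Phi(y_{t+1})-\Phi(y_t)\big)-|e_t-y_t|^2/(2\ell).$$

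The sequence $y$ is a convolution of $e$ with a kernel of mass at most one, so $\sum|y_t|^2\le\sum|e_t|^2$. Summing over the block,

$$\sum_tq_t^\top e_t\ge G_j-Cn(1+N_j).\tag{10}$$

Finally, $-xv$ lies in the box onto which $\mu_j$ is projected. Therefore

$$|\mu_{j+1}+xv|^2\le|\mu_j+xv|^2+2\bar q_j^\top(\mu_j+xv)+|\bar q_j|^2 .$$

Telescoping and using $\ell|\bar q_j|^2\le G_j$,

$$\sum_{\rm trade}\ell\,\bar q_j^\top(\mu_j+xv)\ge-Cn\ell-\frac12\sum_jG_j .$$

Adding (10) over the trade blocks proves (9). ∎

Next, the shocks are affordable and keep pace with the disturbance.

**Lemma 2.** *On every sample path,*

$$\ell\sum_j\delta_j^2\le\eta\Big(J+\frac1n\sum_jG_j\Big),\qquad\sum_{\rm trade}\min\{r_j,W\}\le C\Big(J+\sum_jN_j\Big).$$

*Proof.* For the first bound, sum (6) and use $\delta_{J+1}\ge\delta_1$. For the second, (6) implies

$$\frac{\delta_{j+1}^2}{\delta_j^2}\ge\Big(1-\frac1W\Big)\Big(1+\frac{\eta\gamma_j}{W\delta_j^2}\Big).$$

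Take logarithms and sum. We have $\delta_{J+1}^2/\delta_1^2\le2\ell$, $\log(1-1/W)\ge-2/W$ and $\log(1+z)\ge\frac12\min\{z,1\}$. So

$$\sum_j\min\{\eta\gamma_j/\delta_j^2,\,W\}\le2W\log(2\ell)+4J\le CJ,$$

where the last step uses (4). By (8), $r_j\le C(\gamma_j/\delta_j^2+N_j/\eta)$ in trade blocks, which finishes the proof. ∎

Put $\widetilde H=\frac1\ell\sum_{s=\ell}^{2\ell-1}\sum_{k=0}^sH_k$ and $\tilde\tau=\mathbf 1^\top\widetilde H\mathbf 1/n$. In a test block, $Y_j=\xi_j+\delta_j\widetilde H\varphi$. Since $\ell\ge m$ and $Jm\le T$,

$$|\tilde\tau-\tau|\le\rho(m)\le\sqrt{d/(nJ)}.\tag{11}$$

**Lemma 3.** *Given $\mathcal F_{j-1}$ and that block $j$ is a test, $X_j=\sqrt{n/d}\,(Z_j-\tilde\tau)$ has mean zero and $\|X_j\|_{\psi_1}\le C\sqrt{1+r_j}$.*

*Proof.* Let $F(w)=\widetilde H\varphi/\sqrt n$. Then $|F|\le2\Lambda$, and

$$X_j=\frac{w^\top\xi_j}{\delta_j\sqrt n}+\big(w^\top F-\operatorname{tr}\nabla F\big)+\big(\operatorname{tr}\nabla F-\sqrt{n/d}\,\tilde\tau\big).$$

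The first term is $N(0,r_j)$.

The second has mean zero by Gaussian integration by parts. The Jacobian

$$\nabla F=\widetilde H\operatorname{diag}\big(e^{d_i/(2d)}\cos g_i\big)A^\top/\sqrt{dn}$$

has Frobenius norm at most $2\Lambda$. For $|\lambda|\le1/(4\Lambda)$, the map $w\mapsto w-\lambda F(w)$ is thus a diffeomorphism of $\mathbb R^n$. Changing variables gives the finite-dimensional form of Ramer's (1974) identity,

$$\mathbb E\big[e^{\lambda w^\top F-\lambda^2|F|^2/2}\det(\mathrm{Id}-\lambda\nabla F)\big]=1 .$$

The logarithmic series shows that $\log\det(\mathrm{Id}-Q)\ge-\operatorname{tr}Q-\|Q\|_{\rm F}^2$ when $\|Q\|_{\rm F}\le1/2$. Hence $\mathbb Ee^{\lambda(w^\top F-\operatorname{tr}\nabla F)}\le e^{6\Lambda^2\lambda^2}$, and the second term has $\psi_1$-norm at most $C$.

Because $\widetilde H$ is supported on $A$,

$$\operatorname{tr}\nabla F=\frac1{\sqrt{dn}}\sum_i(\widetilde H^\top\mathbf 1)_i\,e^{d_i/(2d)}\cos g_i .$$

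Its mean is $\sqrt{n/d}\,\tilde\tau$, since $g_i\sim N(0,d_i/d)$. It is $2\Lambda$-Lipschitz in $w$, since $\|A\|\le d$. So (F1) bounds the third term. ∎

**Lemma 4.** *Given the history before a stage, its estimate $\hat\tau$ satisfies, for all integers $1\le u\le c_0J$,*

$$\mathbb P\Big(|\hat\tau-\tau|>2C_0\sqrt{du/(nJ)}\Big)\le8e^{-u}.$$

*Proof.* Fix $u$. Note that $1\le K\le W$ and $J/K=uK=\sqrt{Ju}$. Let $V=\sum_j\min\{r_j,K\}$, summed over all blocks.

*Passing from trades to all blocks.* The variable $z_j=\min\{r_j/K,1\}$ is predictable and the coin is fair. Therefore

$$\mathbb E\big[e^{-z_j1\{\rm trade\}}\mid\mathcal F_{j-1}\big]=\tfrac12(1+e^{-z_j})\le e^{-z_j/4}.$$

By (F3), $V\le4\sum_{\rm trade}\min\{r_j,K\}+4Ku$ except with probability $e^{-u}$. The stage's noise is independent of the earlier history, so $\sum_jN_j\le CJ$ except with probability $e^{-J}$. Outside these two events, Lemma 2 gives $V\le CJ$.

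*The numerator.* In a test block, the argument of $\chi$ is within $2\Lambda/\sqrt K$ of $\sqrt{r_j/K}$. This has three consequences:

* $\chi_j=1$ if $r_j\le K$;
* $\chi_j=0$ if $r_j\ge(5\Lambda+1)^2K$;
* $|\chi_j-\chi(\sqrt{r_j/K})|\le2\Lambda/\sqrt K$.

Let $U_j=\chi_jX_j$ in test blocks and $U_j=0$ otherwise. By Lemma 3, its conditional $\psi_1$-norm is at most $C\sqrt{1+\min\{r_j,K\}}$.

Its conditional mean vanishes in the first two cases above. For intermediate $r_j$, subtracting the predictable weight $\chi(\sqrt{r_j/K})$ from $\chi_j$ leaves the mean unchanged. The mean is then at most $(2\Lambda/\sqrt K)\,C\sqrt K\le C$ in absolute value. At most $V/K$ blocks have $r_j>K$.

Apply (F2) and (F3) with $\lambda=\pm c/K$. Except with probability $2e^{-u}$,

$$\Big|\sum_jU_j\Big|\le C(J+V)/K+CuK .$$

When $V\le CJ$, the right side is at most $C\sqrt{Ju}$.

*The denominator.* There are at least $J/4$ tests, except with probability $e^{-J/8}$. For small enough $c_0$, it follows that $\sum_{\rm test}\chi_j\ge J/4-V/K\ge J/8$.

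With (11) and a large enough $C_0$, interval $u$ thus contains $\tau$ with probability at least $1-5e^{-u}$. All intervals with index at least $u$ contain $\tau$ with probability at least $1-8e^{-u}$. On that event the selected midpoint lies in interval $u$, and projection does not increase its error. ∎

Apply Lemma 4 to stage $0$ and integrate. This gives $e^2(\hat\tau)\le Cd/(nJ_0)+Ce^{-c_0J_0}$. Since $J_0\asymp\min\{B,T/m\}\ge\log^2(nT)$, the second term is at most $C/(nJ_0)$. This proves Theorem 3(i). ∎

## 4. Between Expected Revenue and Tail Risk

### 4.1. Tail Risk of SFD

Under strong drift, `SFD` may use shocks of constant size for a constant fraction of the horizon. The next theorem shows that the trades cover their cost with very high probability.

**Theorem 4.** *Under (3), for every instance in $\mathcal E$ and every $z\ge CB$,*

$$\mathbb P(R\ge z)\le\exp\big(-c\,z\min\{B/T,\ 1/m\}\big).$$

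Since $T/B$ and $m$ are at most $B$, integrating this bound proves Theorem 3(ii).

#### 4.1.1. Proof of Theorem 4

Fix $u\ge1$. Let $\mathcal N$ be the sum of $N(I)$ over the warm-up, all half-blocks and all leftover intervals. There are at most $CB$ independent terms, so $\mathcal N\le C(B+u)$ except with probability $e^{-u}$.

**Step 1: removing the memory from the regret.** Fix $x$ and put $\Delta_t=p_t-x\mathbf 1$. By (1), $D_t-D_t(x)=\sum_{k<t}H_k\Delta_{t-k}$. Exchanging sums gives the identity

$$nR(x)=-\sum_t\Delta_t^\top(D_t+xv_t),\qquad v_t=\sum_{k\le T-t}H_k^\top\mathbf 1 .$$

By Assumptions 1 and 2,

$$\frac1n\sum_t|v-v_t|^2\le\sum_{s=1}^T\rho(s)^2\le m\Lambda^2+\frac{dm}n\le Cm .$$

By Young's inequality, replacing $v_t$ with $v$ changes $R(x)$ by at most $Cm+\sum_t|\Delta_t|^2/(8\Lambda n)$. Substituting $\Delta_t=(x_t-x)\mathbf 1+q_t$ yields $R(x)\le R_1(x)+R_2(x)+Cm$, where

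$$R_1(x)=\sum_t\Big[(x-x_t)\Big(\frac{\mathbf 1^\top D_t}n+\tau x\Big)+\frac{(x-x_t)^2}{4\Lambda}\Big],$$

$$R_2(x)=\frac1n\sum_t\Big[-q_t^\top(D_t+xv)+\frac{|q_t|^2}{4\Lambda}\Big].$$

**Step 2: the trades pay for the tests.** By Lemma 1 and (4), the trade blocks of all stages contribute at most

$$-\frac1{4n}\sum_jG_j+C(B+\mathcal N)\tag{12}$$

to $R_2(x)$.

For each block, put $h_j(x)=\sum_t(D_t^0+xv)$. This vector is predictable, and $|h_j(x)|^2\le Cn(\ell^2+\ell N_j)$. By (7), a test block contributes at most $M_j(x)+C\ell\delta_j^2$, where

$$M_j(x)=-\frac{\delta_j}n\,\varphi^\top h_j(x)\,1\{\text{test}\}.$$

Given a test, $M_j(x)$ has mean zero and is $2\delta_j\sqrt d\,|h_j(x)|/n$-Lipschitz in $w$. Since $d\le n$ and $\ell\le L$, (F1) gives

$$\mathbb E\big[e^{M_j(x)/L}\mid\mathcal F_{j-1}\big]\le\exp\big(C(\ell\delta_j^2+N_j)/L\big).$$

Apply (F3) across all stages at $x=1/2$ and $x=3/2$. Because $M_j$ is affine in $x$, the resulting bound holds for every $x$. Except with probability $2e^{-u}$, the tests contribute at most

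$$C_*\sum_j(\ell\delta_j^2+N_j)+uL .$$

The constant $C_*$ depends on neither $\eta$ nor the estimator. Choose $\eta=\min\{1/32,\,1/(4C_*)\}$. By Lemma 2 and (4), $C_*\sum_j\ell\delta_j^2\le CB+\frac1{4n}\sum_jG_j$. The last term cancels against (12), leaving

$$\max_xR_2(x)\le C(B+\mathcal N)+uL.\tag{13}$$

**Step 3: the base price.** Write

$$\mathbf 1^\top D_t/n+\tau x=f_t+(\tau-\hat\tau_t)x_t+\tau(x-x_t).$$

Using $\tau\le-1/\Lambda$ and Young's inequality,

$$R_1(x)\le\sum_t\Big[(x-x_t)f_t-\frac{(x-x_t)^2}{2\Lambda}\Big]+C\sum_t(\hat\tau_t-\tau)^2 .$$

We bound the first sum by the gradient argument of Hazan et al. (2007). Let $f_I=\sum_{t\in I}f_t$, and let $x_I,x_I^+$ be the base prices during and after segment $I$. The update (5) gives

$$(x-x_I)f_I\le\frac{t_I}{2\Lambda}\big[(x-x_I)^2-(x-x_I^+)^2\big]+\frac{\Lambda f_I^2}{2t_I}.$$

Summed by parts, the first terms on the right are at most $\sum_t(x-x_t)^2/(2\Lambda)$. The remaining terms total at most $C\sum_I|I|^2/t_I+C\mathcal N$. In $\sum_I|I|^2/t_I$, the warm-up contributes at most $B$ and stage $i$ at most $C\ell_i$. By (4),

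$$\max_xR_1(x)\le C(B+\mathcal N)+C\sum_t(\hat\tau_t-\tau)^2.\tag{14}$$

**Step 4: the estimation errors.** Let $E_i$ be the squared error of the estimate from stage $i$. Lemma 4 and the bound $E_i\le\Lambda^2$ imply $\mathbb E[e^{cJ_iE_i}\mid\text{earlier history}]\le2$. By Jensen's inequality,

$$\mathbb E\big[e^{c\ell_iJ_iE_i/L}\mid\text{earlier history}\big]\le2^{\ell_i/L}.$$

So (F3) and (4) give $\sum_i\ell_iJ_iE_i\le C(B+uL)$, except with probability $e^{-u}$. The estimate from stage $i$ is used for at most $C\ell_iJ_i$ periods. The initial value is used for at most $4B$ periods. Hence $\sum_t(\hat\tau_t-\tau)^2\le C(B+uL)$.

Combining the four steps, $\mathbb P(R>C(B+uL))\le4e^{-u}$. Since $L\asymp\max\{m,T/B\}$ and $L\le2B$, the theorem follows. ∎

### 4.2. Between Long-Run Inference and Tail Risk

The right sides of (13) and (14) contain no measure of how fast the baseline moves. Drift affects them only through the estimation error, which Lemma 4 controls uniformly. The number of blocks $J_0\asymp\min\{B,T/m\}$ therefore governs both objectives. The squared error is $O(d/(nJ_0))$, and for $B=o(T)$ the probability of a linear loss is $e^{-\Omega(J_0)}$.

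### 4.3. A Lower Bound

**Theorem 5.** *Let $A$ be regular and $B\ge1$. If a design has $\mathbb ER\le B$ under $\nu_0$, then for $128B\le z\le T/32$,*

$$\sup_{\mathcal E}\mathbb P(R\ge z)\ge\frac15\exp\Big(-\frac{8nBz}{dT}\Big).$$

*Proof.* Use $\Delta_t$ and $U$ from the proof of Theorem 1. Set $\theta^2=8z/T$, $k=\theta^2nB/d$ and $\mathcal A=\{U\le4B\}$. Markov's inequality gives $\mathbb P_0(\mathcal A)\ge3/4$. By (2) and data processing,

$$\tfrac34\log\frac1{\mathbb P_\theta(\mathcal A)}\le\frac k2+\log2,$$

so $\mathbb P_\theta(\mathcal A)\ge0.39\,e^{-k}$.

Under $\nu_\theta$, expanding the revenues and using $\Delta^\top A\Delta\le d|\Delta|^2$ gives

$$R(1+\theta/2)\ge\frac{\theta^2T}4-\theta\sqrt{TU}+M,\qquad M=\frac1n\sum_t\Big(\frac\theta2\mathbf 1-\Delta_t\Big)^\top\varepsilon_t .$$

On $\mathcal A$, we have $\theta\sqrt{TU}\le\theta^2T/16$, and the conditional variances of the increments of $M$ sum to at most $\theta^2Td/n$. These increments are conditionally Gaussian, so

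$$\mathbb P_\theta\big(\mathcal A,\ M\le-\theta^2T/16\big)\le e^{-k'},\qquad k'=\frac{n\theta^2T}{512d}.$$

The range of $z$ implies $k'\ge8k$ and $k'\ge2$. Hence $e^{-k'}\le e^{-7/4}e^{-k}<0.18\,e^{-k}$. On the rest of $\mathcal A$, we have $R\ge\theta^2T/8=z$. ∎

**Corollary 2.** *Fix $n$ and a regular $A$. Let $CB_{\min}\le B\le T/m$ and $CB\le z\le T/32$. Among designs with $\sup_{\mathcal E}\mathbb ER\le B$,*

$$\inf\ \sup_{\mathcal E}\mathbb P(R\ge z)=\exp\big(-\Theta(Bz/T)\big),$$

*with constants independent of $m$, $B$, $z$ and $T$.*

The instances in Theorems 1 and 5 have neither drift nor carryover. In this regime, `SFD` therefore matches, up to constants, a seller who is told that both are absent.

## 5. Discussion

The benchmark matters. We compare with the best permanent price level, which is the decision that $\tau$ informs. It includes the status quo, so our bounds also limit the revenue lost by experimenting at all. No design has sublinear regret against a clairvoyant who sees each $a_t$ in advance, because the baseline may consist of independent coin tosses. We do not treat the context-dependent benchmark of Simchi-Levi & Wang (2023).

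The proof needs a linear, time-invariant price response and an additive baseline fixed in advance. It does not cover drift that rescales the whole demand curve, which need not create any trading profit.

Three quantitative questions remain. The upper and lower tail exponents differ by a factor $n/d$ for growing catalogues. We have not shown that Theorem 4 is tight for $B>T/m$. Budgets below $B_{\min}$ are also open.

## 6. Conclusion

We have determined the revenue cost of learning the long-run price elasticity under arbitrary bounded drift. Scheduled experiments pay in proportion to the memory of demand. A design that trades on the drift and reinvests the proceeds pays nothing extra, up to constants, until it reaches the accuracy limit of the horizon. For a fixed catalogue it also attains the optimal regret tail throughout that range.
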